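# Online Deadlock Resolution: A Polylogarithmic Competitive Ratio for Directed Feedback Vertex Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum cost deadlock resolution when the requests of $n$ known transactions arrive over time and a killed transaction cannot be revived. If all requests are AND requests, this is the weighted directed feedback vertex set problem with arriving arcs and irrevocable deletions. We give a randomized polynomial-time algorithm whose competitive ratio against an oblivious adversary is polylogarithmic in $n$. The result extends to the directed symmetric multicut problem. Every deterministic algorithm has ratio at least $n-1$, and every randomized one has ratio $\Omega(\log n)$.

We also consider the AND-OR model. With $n_o$ OR nodes we obtain the ratio $(n_o+1)^2\operatorname{polylog} n$ in polynomial time, and the ratio $(n_o+1)\operatorname{polylog} n$ in time $n^{O(n_o+1)}$. These algorithms are also randomized and assume an oblivious adversary.

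## 1 Introduction

Imagine a waiter in charge of a table of dining philosophers. Whenever some of them wait for one another's forks in a circle, he must send one of them home. The others then ask for more cutlery and soon form a new circle. By the end of the evening he may have dismissed nearly everybody, although a single philosopher belonged to all the circles. How close could he have come to the best choice without knowing the later requests?

A database faces the same question. Its transactions are the nodes of a wait-for graph, and an arc $(u,v)$ means that $u$ needs a resource held by $v$. An AND node needs everything it has asked for, while an OR node needs any one item. Awerbuch and Micali [2] showed how to find a minimal set of transactions whose abortion resolves all deadlocks. Jain, Hajiaghayi and Talwar [10] studied the approximability of the cheapest such set. With AND nodes only, this is the directed feedback vertex set problem, which has an $O(\log n\log\log n)$-approximation [6, 17]. With $n_o$ OR nodes, the algorithm of [10] loses a further factor of $n_o+1$.

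These guarantees concern a single snapshot of the graph. A running system must resolve each deadlock before it sees the next, and even an optimal solution to every snapshot can be a factor of $n-1$ from optimal overall. A fractional solution can be maintained online by the method of Alon et al. [1]. The difficulty is to round it. The cycles are too numerous for a union bound, and region growing depends on distances, most of which can be changed by a single new arc.

### 1.1 Our Results

Our main result (Theorem 4) is a randomized polynomial-time algorithm for the AND model that is $O(\log^{57}n)$-competitive against an oblivious adversary. The weights, the graph and the order of arrival are arbitrary. We have not tried to reduce the exponent. Randomization is necessary, and so is a logarithmic loss (Theorem 1). Thus the optimal randomized ratio is $(\log n)^{\Theta(1)}$. The algorithm solves the more general symmetric multicut problem, in which both arcs and terminal pairs arrive online. We use this generality to handle OR nodes (Theorem 5).

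The proof has two parts. First we follow a convex relaxation in such a way that *each point* of an associated metric has to be updated only polylogarithmically often (Theorem 2). This gives a stable family of cuts around every node. Using all these cuts would be too expensive. In the second part we therefore let each node take part in only polylogarithmically many of them, in expectation and over the whole run, while still breaking every cycle.

To our knowledge, no $n^{o(1)}$-competitive algorithm was known for directed feedback vertex set in this model, even with unlimited running time. The closest results concern undirected graphs. Alon et al. [1] obtain a polylogarithmic ratio for multicut when the graph is known and only the pairs arrive. Burjons et al. [5] place the ratio for undirected feedback vertex set with delayed decisions between 4 and 5. Work on chasing convex bodies, such as [4], bounds the movement of a fractional solution in a norm, whereas we must count changes however small they are.

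Several ingredients are borrowed. Hazan, Kale and Shalev-Shwartz [8] combined matrix entropy with a factorization of the comparison matrix to learn orderings online. Charging a matching of changes to a loss of matrix entropy is modelled on Kerenidis and de Wolf [11]. We also use binary batching [3], tolerances that depend on the level of a hierarchy [9], geometric random shifts [15] and ball growing [13].

## 2 Problem Definition and Preliminary Results

Graphs are directed and have no loops or parallel arcs. We are given $n\ge2$ nodes, each with a type (AND or OR) and a weight $w_v>0$. The number of OR nodes is $n_o$. Initially there are no arcs. In one step, either an AND node acquires one outgoing arc, or an OR node *issues its request* and acquires all its outgoing arcs.

A node can *complete* if it is killed or has no outgoing arcs. An AND node can also complete after all its out-neighbors have done so, and an OR node after one of them has. The graph is *deadlock free* if all nodes can complete in some order. After every step the algorithm must make the graph deadlock free by killing nodes, and killing is permanent.

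Let $\mathrm{OPT}$ be the least weight of a solution for the final graph. The adversary is *oblivious*: the sequence of steps does not depend on the algorithm's random choices. An algorithm is $\alpha$-competitive if its expected cost is at most $\alpha\cdot\mathrm{OPT}$ on every sequence. Any algorithm can postpone its kills until a deadlock is present, at no extra cost.

**Proposition 1.** *If all nodes are OR nodes, there is a deterministic 1-competitive algorithm.*

*Proof.* Call a strong component a *knot* if it has at least two nodes and no leaving arc. A set is feasible exactly when it meets every knot. Knots are disjoint. They never change, since their nodes have already issued their requests. So it is optimal to kill the cheapest node of each new knot. □

### 2.1 Symmetric Multicut

In *online symmetric multicut* the $n$ nodes are known. Each step brings either an arc $e$ of weight $w_e\in(0,\infty]$ or a new pair of distinct nodes. We must delete arcs irrevocably so that no given pair lies within one strong component. We assume that the optimum is finite. There are at most $T=2n^2$ steps.

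The AND model is a special case. Split each node $v$ into an arc $(v',v'')$ of weight $w_v$, and give the pair $\{v',v''\}$. Replace each request $(u,v)$ by an arc $(u'',v')$ of infinite weight.

In the *budgeted* version we are also given a number $B>0$ and, at each step, an offline solution of weight at most $B$.

**Proposition 2.** *An algorithm of expected cost $\alpha B$ for the budgeted version yields an $O(\alpha\log^2n)$-competitive algorithm. In the budgeted version we may assume that all weights are at most $TB$.*

*Proof.* Start with $B=0$. After each step run the deterministic $O(\log^2n)$-approximation for symmetric multicut of Klein, Plotkin, Rao and Tardos [12]. If its cost exceeds $B$, set $B$ to twice that cost and restart the budgeted algorithm on the entire history. The budgets sum to $O(\log^2n)\mathrm{OPT}$.

For the second statement, assign the weight $TB$ to every arc heavier than $B$. If the algorithm ever selects such an arc, delete instead all present and future arcs of weight at most $B$. This is feasible and costs at most $TB$. □

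## 3 Lower Bounds and a Convex Relaxation

We first show what cannot be achieved.

**Theorem 1.** *Even with AND nodes only and unit weights, every deterministic algorithm has competitive ratio at least $n-1$, and every randomized algorithm has ratio at least $\frac12\lfloor\log_2n\rfloor$.*

*Proof.* Place the nodes on a circle and consider a deterministic algorithm. While at least two nodes survive, some survivor has no arc to the next survivor clockwise, and we add that arc. Eventually $n-1$ nodes are killed. No arc jumps over a node that was alive when the last arc was added, so that node alone is a solution.

For the randomized bound let $k=\lfloor\log_2n\rfloor$. Let $W_1$ consist of $2^k$ nodes, and let $W_{i+1}$ be a uniformly random half of $W_i$. In round $i\le k$, complete the clockwise cycle on $W_i$. Any node of $W_k$ is a solution. For every $j$, the algorithm kills a node of $W_j$ in some round $i\le j$. A node killed in round $i$ belongs to $W_j$ with conditional probability at most $2^{i-j}$. Hence each kill serves at most two rounds in expectation, and the expected cost is at least $k/2$. □

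### 3.1 The Relaxation

From here through Section 5.3 we consider budgeted symmetric multicut. Put
$$\ell=\log_2n,\qquad L=\lceil\ell\rceil,\qquad H=\lceil\log_2(T+1)\rceil,\qquad \kappa=\frac{\delta}{32LT^2},$$
where $\delta=\Theta(\ell^{-4})$ is fixed in Section 5.3.

A solution orders the remaining strong components. Each node $c$ then defines two cuts, one just before it and one just after it. We name them by the *indices* $c^<$ and $c^\le$. Let $Z$ consist of an origin $o$, a point $(i,v)$ for every index $i$ and node $v$, and two more points $v^0,v^1$ for every node $v$. Put $N=|Z|=O(n^2)$.

Let $\mathcal M$ be the set of metrics $\rho$ on $Z$ such that distinct points have distance in $[\kappa,2]$ and $\sqrt\rho$ embeds isometrically in Euclidean space. This set is defined by linear and semidefinite constraints. We always write $\pi(z)=\rho(o,z)$. The variables of the relaxation are:

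- a metric $\rho\in\mathcal M$;
- a vector $p\in\mathbb R_{\ge0}^T$ with $\sum_jp(j)\le1$;
- numbers $D(u,v)\in[0,2]$ with $D(u,u)=0$ that satisfy the directed triangle inequality.

For all nodes $c,u,v$ and all indices $i$ we require
$$|\pi(c^<,v)-D(c,v)|\le\delta,\qquad |\pi(c^\le,v)-1+D(v,c)|\le\delta,\tag{1}$$
$$|L(1-\rho(u^1,v^0))-D(u,v)|\le\delta/4,\tag{2}$$
$$\pi(i,v)-\pi(i,u)+\rho((i,u),(i,v))\le2D(u,v).\tag{3}$$
If step $j$ brings an arc $e=(u,v)$ or a pair $\{u,v\}$, we add, respectively,
$$w_eD(u,v)\le3Bp(j)\qquad\text{or}\qquad D(u,v)+D(v,u)\ge1.\tag{4}$$
Let $K_t$ be the feasible set after $t$ steps. These sets are convex, and $K_0\supseteq K_1\supseteq\cdots$.

**Lemma 1.** *From a solution of weight at most $B$ we can compute a ball of radius $n^{-O(1)}$ inside $K_t$.*

*Proof.* Number the remaining strong components in topological order with $L$-bit integers, and let $\sigma(v)$ be the number of the component of $v$. We map $Z$ into $\ell_1$, sending $o$ to zero. The points $(c^<,v)$ and $(c^\le,v)$ use one common coordinate, where they take the values $\mathbf 1[\sigma(v)<\sigma(c)]$ and $\mathbf 1[\sigma(v)\le\sigma(c)]$.

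For each binary string $x$ of length less than $L$ there are three further coordinates $(x,*),(x,0),(x,1)$. For each proper prefix $x$ of $\sigma(v)$, the point $v^b$ has the value $1/(2L)$ in coordinate $(x,*)$ if the next bit of $\sigma(v)$ is $b$, and in coordinate $(x,b)$ otherwise. All other values are zero. The supports of $u^1$ and $v^0$ share one coordinate if $\sigma(v)<\sigma(u)$, and none otherwise. Their distance is therefore $1-\mathbf 1[\sigma(v)<\sigma(u)]/L$.

For distinct points let $\rho$ be the $\ell_1$ distance plus $2\kappa$. For $u\ne v$ let $D(u,v)=\mathbf 1[\sigma(v)<\sigma(u)]+2\kappa$. Let $p(j)=1/(4T)$, plus $w_eD(e)/(3B)$ if step $j$ has brought an arc $e$. Since $\sum_ew_eD(e)\le B+2\kappa T^2B\le2B$, we have $\sum_jp(j)\le11/12$. Square roots of $\ell_1$ metrics are Euclidean, and the added $2\kappa$ makes the semidefinite constraint strict. Every nontrivial constraint now holds with inverse polynomial slack, once the first constraint in (4) is divided by $B$. □

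## 4 Following the Relaxation with Few Updates

In this section we choose a point in each $K_t$. Subsection 4.1 constructs a concave function that detects relative changes of distances at all scales. Subsection 4.2 maximizes it.

### 4.1 A Concave Potential

Let $\phi(x)=x\ln x$. For a concave function $F$, write
$$\operatorname{gap}_F(S,S')=F\Big(\frac{S+S'}2\Big)-\frac{F(S)+F(S')}2 .$$
We need two facts about matrix entropy. First, for positive semidefinite $A,A'$,
$$\operatorname{gap}_{-\operatorname{Tr}\phi}(A,A')\ \ge\ \tfrac14\|\sqrt A-\sqrt{A'}\|_F^2.\tag{5}$$
Indeed, let $M=(A+A')/2$. The left side is the average of $\operatorname{Tr}(A\ln A-A\ln M-A+M)$ and the same expression for $A'$. Expand in eigenbases of $A$ and $M$, and use $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. This bounds the first expression from below by $\|\sqrt A-\sqrt M\|_F^2$. The same holds for $A'$, and (5) follows.

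Second, for fixed vectors $\mathbf v_e$ the function
$$\mathcal C(q)=\operatorname{Tr}\phi\Big(\sum_eq_e\mathbf v_e\mathbf v_e^{\mathsf T}\Big)-\sum_e\phi(q_e\|\mathbf v_e\|^2)$$
is concave on $q\ge0$. This is the concavity of conditional quantum entropy [14], applied to the block diagonal matrix with blocks $q_e\mathbf v_e\mathbf v_e^{\mathsf T}$. The function is also homogeneous of degree one and vanishes on the coordinate axes. Hence it is superadditive, nonnegative and nondecreasing.

A pair $\{z,z'\}$ is *$\varepsilon$-stable* between $\rho$ and $\rho'$ if both $\rho(z,z')$ and $\pi(z)-\pi(z')$ change by at most $\varepsilon\min\{\rho(z,z'),\rho'(z,z')\}$. A vector $\mu\in\mathbb R^Z$ is *admissible* if $\mu_z\ge1/N$ for all $z$ and $\sum_z\mu_z\le2$.

**Lemma 2.** *For admissible $\mu$ there are concave functions $\Phi_\mu$ on $\mathcal M$, computable to any precision in polynomial time, with the following properties.*

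1. *$|\Phi_\mu|=O(\ell^2)$. If $\mu\le\mu'$ are admissible, then $|\Phi_{\mu'}-\Phi_\mu|=O(\ell^2)\|\mu'-\mu\|_1$.*
2. *For $0<\varepsilon\le1$ and $\rho,\rho'\in\mathcal M$, some set of $\mu$-weight $O(\ell^3/\varepsilon^2)\operatorname{gap}_{\Phi_\mu}(\rho,\rho')$ meets every pair that is not $\varepsilon$-stable.*

*Proof.* We take $\Phi_\mu=\sum_r\Phi_{\mu,r}$, where $r$ ranges over the $O(\ell)$ powers of two in $[10\kappa,40]$. Fix $r$, and choose vectors with $\|\mathbf u_z-\mathbf u_c\|^2=\rho(z,c)/r$. For a row-stochastic matrix $P$ on $Z$ and an ordered pair $e=(z,c)$, put
$$q_e=\mu_zP_e,\quad \mathbf v_e=\mathbf u_z-\mathbf u_c,\quad x_e=\frac{\rho(z,c)}r,\quad y_e=\frac{\rho(z,c)+\pi(z)-\pi(c)}{2r}.$$
Note that $0\le y_e\le x_e\le1/(5\kappa)$. Let $\eta$ be a sufficiently small constant times $\ell^{-2}$, and define
$$G(P,\rho)=\sum_eq_e\big(\ln P_e+x_e-\eta\phi(x_e)-\eta\phi(y_e)\big)-\eta\,\mathcal C(q),\qquad \Phi_{\mu,r}(\rho)=\min_PG(P,\rho).$$
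The function $G$ is convex in $P$, so the minimum can be computed by convex programming.

Let $A$ be the matrix with entries $\sqrt{q_eq_f}\langle\mathbf v_e,\mathbf v_f\rangle$. It is linear in $\rho$ and has the same nonzero eigenvalues as $\sum_eq_e\mathbf v_e\mathbf v_e^{\mathsf T}$. Since $\phi(qx)=q\phi(x)+x\phi(q)$, for fixed $P$ we have
$$G(P,\rho)=(\text{an affine function of }\rho)-\eta\operatorname{Tr}\phi(A)-\eta\sum_eq_e\phi(y_e).\tag{6}$$
So $G$ is concave in $\rho$, and hence so is $\Phi_{\mu,r}$.

*The minimizer.* Let $m_z=\sum_cP_{zc}x_{zc}$. Setting row $z$ of $q$ to zero subtracts from $\sum_eq_e\mathbf v_e\mathbf v_e^{\mathsf T}$ a positive semidefinite matrix of trace $\mu_zm_z$. No eigenvalue increases, and all are at most $1/\kappa$. So the first term of $\mathcal C$ falls by at most $(1+\ln(1/\kappa))\mu_zm_z$. Moreover,
$$-\sum_c\phi(q_{zc}x_{zc})\le\mu_zm_z\ln\frac N{\mu_zm_z}\le\mu_z(2m_z\ln N+1).$$
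Thus $\mathcal C$ falls by an amount between $0$ and $O(\ell)\mu_z(m_z+1)$.

Put $\Lambda_z=\sum_ce^{-x_{zc}}\in[1,N]$ and $P^\circ_{zc}=e^{-x_{zc}}/\Lambda_z$. Let $k_z$ be the relative entropy of the row $P_z$ with respect to $P_z^\circ$. Then $\sum_cP_{zc}(\ln P_{zc}+x_{zc})=k_z-\ln\Lambda_z$, which gives $m_z\le k_z+\ln N$. Also $|\phi(x_e)|+|\phi(y_e)|=O(\ell)(x_e+1)$. By the choice of $\eta$, the difference between $G$ with and without row $z$ is
$$\mu_z(k_z-\ln\Lambda_z+E_z),\qquad\text{where }|E_z|\le(k_z+1)/1000.\tag{7}$$
This estimate also holds if other rows have already been removed.

Compare a minimizer $P$ with the matrix obtained by replacing $P_z$ by $P_z^\circ$. By (7), $k_z\le2/999$. Consequently $m_z\le\ln N+1$, and by Pinsker's inequality $P_z$ is within total variation distance $0.04$ of $P_z^\circ$.

*Property 1.* Removing the rows of a minimizer one at a time gives $|\Phi_{\mu,r}|\le2(\ln N+1)$. Now fix $P$ and multiply one weight $\mu_z$ by $1+a$. By concavity and monotonicity, $\mathcal C$ rises by an amount between zero and $a$ times what it would lose on removing row $z$. So $G$ changes by $a$ times an expression of the form (7). Apply this to the minimizers for the old and the new weights. It follows that $\Phi_{\mu,r}$ changes by at most $a\mu_z(\ln N+1)$. Summing over coordinates and scales proves Property 1.

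*Property 2.* Let $P$ be a minimizer at $\bar\rho=(\rho+\rho')/2$. Use this $P$ to form $A,x,y$ from $\rho$ and $A',x',y'$ from $\rho'$. For $q_e>0$, let $\mathbf a_e$ be row $e$ of $\sqrt A$ divided by $\sqrt{q_e}$, and define $\mathbf a'_e$ similarly. The vectors $\mathbf a_e$ have the same inner products as the $\mathbf v_e$. Put
$$\Delta_e=\|\mathbf a_e-\mathbf a'_e\|^2+\big(\sqrt{y_e}-\sqrt{y'_e}\big)^2 .$$
By (5) and (6),
$$\operatorname{gap}_{\Phi_{\mu,r}}(\rho,\rho')\ \ge\ \operatorname{gap}_{G(P,\cdot)}(\rho,\rho')\ \ge\ \frac\eta4\sum_z\mu_z\sum_cP_{zc}\Delta_{zc}.$$
Let $\gamma$ be a sufficiently small constant times $\varepsilon/\sqrt\ell$. Call $z$ *bad* if $\sum_cP_{zc}\Delta_{zc}>\gamma^2$ at some scale. The bad points satisfy the required weight bound.

Let $z,z'$ be distinct points that are not bad, and take the scale with $r/20<\bar\rho(z,z')\le r/10$. At $\bar\rho$, the triangle inequality gives $P^\circ_{z'c}\ge e^{-0.2}P^\circ_{zc}$ for all $c$. Hence $\sum_c\min\{P_{zc},P_{z'c}\}>0.7$. By Markov's inequality, applied three times, there is a point $c$ with $P_{zc},P_{z'c}>0$ and
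$$\Delta_{zc}\le10\gamma^2,\qquad\Delta_{z'c}\le10\gamma^2,\qquad\bar\rho(z,c)/r\le10(\ln N+1).$$
Now $\rho(z,z')/r=\|\mathbf a_{zc}-\mathbf a_{z'c}\|^2\le1/5$, and likewise for $\rho'$. So $\rho(z,z')$ changes by $O(\gamma r)$. The numbers $x_{zc},y_{zc},x_{z'c},y_{z'c}$ are $O(\ell)$, and their square roots change by $O(\gamma)$. Since
$$\pi(z)-\pi(z')=r(2y_{zc}-x_{zc})-r(2y_{z'c}-x_{z'c}),$$
this difference changes by $O(\gamma\sqrt\ell\,r)$. By the choice of $\gamma$, both changes are at most $\varepsilon\bar\rho(z,z')/2$. In particular $\min\{\rho(z,z'),\rho'(z,z')\}\ge\bar\rho(z,z')/2$, so the pair is $\varepsilon$-stable. □

### 4.2 The Update Algorithm

For a time $t>0$, let $t^-$ be obtained by clearing the lowest nonzero bit of $t$. The *ancestors* of $t$ are $t,t^-,t^{--},\dots,0$. The *depth* $d(t)\le H$ is the number of nonzero bits of $t$. Note that $t^-<s\le t$ implies $(s^-,s]\subseteq(t^-,t]$.

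An interval $[s,t]$ is *dyadic* if its length is a power of two that divides $t$. Each $[t^-,t]$ is dyadic, and every interval of times is a concatenation of at most $2H$ dyadic ones.

**Theorem 2.** *Let $n^{-O(1)}\le\varepsilon\le1$. A deterministic polynomial-time online algorithm finds points $(\rho_t,p_t,D_t)\in K_t$, sets $Z_t\subseteq Z$ with $Z_0=Z$, and functions $\tilde\pi_t:Z\to\mathbb R$ such that:*

- *(a) Each point lies in at most $R=O(\ell^{10}/\varepsilon^2)$ of the sets $Z_t$, and $Z_s\subseteq Z_t$ whenever $t^-<s\le t$.*
- *(b) If $z,z'\notin Z_{s+1}\cup\dots\cup Z_t$, then $|\rho_s(z,z')-\rho_t(z,z')|\le\varepsilon$.*
- *(c) If $z\notin Z_t$, then $\tilde\pi_t(z)=\tilde\pi_{t-1}(z)$. The function $\tilde\pi_t-\pi_t$ has absolute value at most $\varepsilon$ and is 1-Lipschitz with respect to $\rho_t$.*
- *(d) $\sum_j\max_tp_t(j)=O(\ell^4)$.*

*Proof.* Let $\varepsilon_0=\varepsilon/(4H)$, and let $\alpha$ be a sufficiently small constant times $\varepsilon_0^2/\ell^6$. Start with the weights $\mu^0_z=1/N$. At time $t$ do the following.

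1. Find $S_t=(\rho_t,p_t,D_t)\in K_t$ that maximizes $\Psi_t=\Phi_{\mu^t}(\rho)-\sum_j\phi(p(j))$ up to an additive error $1/T$.
2. For each dyadic $[s,t]$, consider the points outside $U_{s+1}\cup\dots\cup U_{t-1}$. Join two of them if they are not $\varepsilon_0$-stable between $\rho_s$ and $\rho_t$. Find a 2-approximate minimum $\mu^s$-weight vertex cover of this graph. Let $U_t$ be the union of these covers.
3. Obtain $\mu^{t+1}$ by multiplying the weights in $U_t$ by $1+\alpha$.

By Lemmas 1 and 2, Step 1 can be done in polynomial time with the ellipsoid method [7, Section 4.3]. Step 2 ensures that, for dyadic $[s,t]$, any two points outside $U_{s+1}\cup\dots\cup U_t$ are $\varepsilon_0$-stable between $\rho_s$ and $\rho_t$.

We show by induction that the weights remain admissible. Suppose they are admissible up to the present time. For $s<t$ the midpoint of $S_s$ and $S_t$ lies in $K_s$, so
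$$\operatorname{gap}_{\Psi_s}(S_s,S_t)\le\tfrac12\big(\Psi_s(S_s)-\Psi_t(S_t)\big)+O(\ell^2)\|\mu^t-\mu^s\|_1+1/T .$$
Over the dyadic intervals of one length, these bounds telescope to $O(\ell^2)$. Therefore
$$\sum_{[s,t]\text{ dyadic}}\operatorname{gap}_{\Psi_s}(S_s,S_t)=O(\ell^3).\tag{8}$$
A point in the cover for $[s,t]$ has $\mu^t_z\le2\mu^s_z$. By Lemma 2, $\sum_t\mu^t(U_t)=O(\ell^6/\varepsilon_0^2)$. The total weight has thus grown by at most $1$, which completes the induction. Since each weight starts at $1/N$ and stays at most $2$, each point lies in $O(\ell/\alpha)=O(\ell^9/\varepsilon^2)$ of the sets $U_t$.

For $t>0$ let $Z_t=\bigcup_{t^-<s\le t}U_s$, except that $Z_t=Z$ if this union contains $o$. Each $s$ belongs to at most $H$ intervals $(t^-,t]$, and (a) follows. For (b), split $[s,t]$ into at most $2H$ dyadic intervals. On each of them the distance changes by at most $2\varepsilon_0$.

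For (c), we keep $g_t=\tilde\pi_t-\pi_t$ zero at $o$ and $2d(t)\varepsilon_0$-Lipschitz with respect to $\rho_t$. This suffices for the two bounds, since $2H\varepsilon_0=\varepsilon/2$. If $Z_t=Z$, take $g_t=0$. Otherwise set $\tilde\pi_t=\tilde\pi_{t^-}$ outside $Z_t$. For $z,z'\notin Z_t$, stability gives
$$|g_t(z)-g_t(z')|\le\big(2d(t^-)\varepsilon_0(1+\varepsilon_0)+\varepsilon_0\big)\rho_t(z,z')\le2d(t)\varepsilon_0\,\rho_t(z,z').$$
Extend $g_t$ to $Z_t$ by McShane's formula [16],
$$g_t(z)=\min_{z'\notin Z_t}\{g_t(z')+2d(t)\varepsilon_0\,\rho_t(z,z')\},$$
which preserves the Lipschitz constant. If $z\notin Z_t$, then (a) and induction give $\tilde\pi_{t-1}(z)=\tilde\pi_{t^-}(z)=\tilde\pi_t(z)$.

For (d), apply the Cauchy–Schwarz inequality along the ancestors of each time. This gives
$$\max_tp_t(j)\le(H+1)\Big(p_0(j)+\sum_{[s,t]\text{ dyadic}}\big(\sqrt{p_s(j)}-\sqrt{p_t(j)}\big)^2\Big).$$
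Sum over $j$, and use (8) and the diagonal case of (5). □

## 5 Online Algorithms

We now round the relaxation. Subsection 5.1 gives the deletion rule, and Subsections 5.2 and 5.3 decide which cuts each node takes part in. Subsection 5.4 treats OR nodes. We apply Theorem 2 with $\varepsilon=\delta/(2L)$, so $R=O(\ell^{20})$. Its output does not depend on our random choices.

### 5.1 The Deletion Rule

Choose $\theta$ uniformly in $[0,\delta)$, once for the whole run, and put
$$h_t(i,v)=\delta\left\lfloor\frac{\tilde\pi_t(i,v)+\theta}\delta\right\rfloor .$$
Here and below, an exponentially fine grid can replace the uniform distribution. By (1) and Theorem 2(c),
$$|h_t(c^<,v)-D_t(c,v)|\le3\delta,\qquad|h_t(c^\le,v)-1+D_t(v,c)|\le3\delta.\tag{9}$$

At each time every node *watches* some indices, chosen independently of $\theta$. **At time $t$ we delete every present arc $(u,v)$ such that $h_t(i,v)>h_t(i,u)$ for some index $i$ watched by $u$.** A *surviving component* is a strong component of the graph that remains. If all its nodes watch $i$, then $h_t(i,\cdot)$ is constant on it.

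**Lemma 3.** *If each node watches at most $W$ distinct indices in expectation over the whole run, then the expected cost is $O(WR\ell^4/\delta)\,B$.*

*Proof.* Let $e=(u,v)$ arrive in step $j$, and fix an index $i$. By (3), (4) and Theorem 2(c), for $t\ge j$ we have
$$\tilde\pi_t(i,v)-\tilde\pi_t(i,u)\le2D_t(u,v)\le6Bp_t(j)/w_e .$$
The pair $(\tilde\pi_t(i,u),\tilde\pi_t(i,v))$ takes at most $2R$ values. So the probability that $h_t(i,v)>h_t(i,u)$ for some $t\ge j$ is at most $12RB\max_tp_t(j)/(\delta w_e)$. Multiply by $w_eW$, sum over $j$, and apply Theorem 2(d). □

### 5.2 Copies, Labels and Witnesses

We would like to separate nodes according to their distance from a fixed set. However, the members of that set are updated over time. We therefore freeze the distances as labels, and enforce the labels through nodes that have not been updated since.

Let $V_t$ be the set of nodes $v$ with $v^0\in Z_t$ or $v^1\in Z_t$. For $v\in V_t$, a new *copy* of $v$ is born at time $t$. It is *live* until just before the next copy of $v$ is born. Each node has at most $2R$ copies. The depth $d(a)$ of a copy $a$ is the depth of its birth time. In distances and indices, a copy stands for its node.

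By Theorem 2(a), a copy that is live at time $t$ was born at an ancestor of $t$. So among copies that are live together, a later birth means a greater depth. By (2) and Theorem 2(b), if $a$ and $b$ are both live at times $t$ and $t'$, then
$$|D_t(a,b)-D_{t'}(a,b)|\le\delta.\tag{10}$$

Let $\mathcal A_s$ be the set of copies whose birth time has $s$ as an ancestor. A nonempty set $X\subseteq V_s$ defines a *label* $f(b)\in[0,1]$ for every $b\in\mathcal A_s$:

- If $b$ is born at time $s$, then $f(b)=\min\{1,\min_{x\in X}D_s(x,b)\}$.
- If $b$ is born at time $t>s$, then $f(b)=\min\{1,\min_a(f(a)+D_t(a,b))\}$. Here $a$ ranges over the older copies in $\mathcal A_s$ that are live at time $t$.

*Claim.* If $a,b\in\mathcal A_s$ are live at time $t$ and $d=\max\{d(a),d(b)\}$, then
$$f(b)\le f(a)+D_t(a,b)+(d+1)\delta.\tag{11}$$

*Proof.* We use induction on $d$. By (10), it suffices to prove the inequality with error $d\delta$ at the later of the two birth times. Call that time $t$. If $t=s$, use the triangle inequality. Otherwise, if $a$ was born before $t$, use the definition of $f(b)$.

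If $a$ is born at $t>s$, we may assume that $f(a)<1$. Then $f(a)=f(a')+D_t(a',a)$ for an older live copy $a'$. By the definition of $f(b)$ or by induction, $f(b)\le f(a')+D_t(a',b)+d\delta$. The triangle inequality finishes the proof. □

Put $\lambda=(H+L+8)\delta$ and $\omega=(H+1)\lambda$. Our choice of $\delta$ will ensure $\omega\le1$. Give each copy $a$ an independent shift $\xi_a\in\{0,\dots,L\}$, with $\Pr[\xi_a\ge k]=2^{-k}$ for $0\le k\le L$.

Let $b\in\mathcal A_s$ be born at time $t_b$ and live at time $t$. Its *candidates* at time $t$ are the live copies in $\mathcal A_s$ born no later than $b$. The set of candidates only shrinks during the life of $b$. A candidate $a$ has the fixed *score*
$$g_b(a)-\delta\xi_a,\qquad\text{where }g_b(a)=f(a)+\lambda d(a)+D_{t_b}(a,b).$$
It is a *witness* of $b$ at time $t$ if its score is within $8\delta$ of the least score of a current candidate. We say that $b$ *enforces* $f$ if its node watches $a^<$ for all its current witnesses $a$.

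**Lemma 4.** *For fixed $s$ and $X$, each copy in $\mathcal A_s$ has $O(\ell/\delta)$ distinct witnesses in expectation. If the live copies of all nodes of a surviving component belong to $\mathcal A_s$ and enforce $f$, then their labels differ by at most $\omega$.*

*Proof.* A copy $b$ has at most $n$ candidates, and their values $g_b(a)$ lie in $[0,4]$. Divide them into $O(1/\delta)$ groups, within each of which these values differ by at most $\delta$. Order a group by decreasing time of death. While the $k$-th member is a candidate, so are the preceding ones. It can therefore be a witness only if its shift is at least $M-9$, where $M$ is the largest of the preceding $k-1$ shifts. For $2\le k\le n$ this has probability at most
$$2^9\,\mathbb E[2^{-M}]\le2^9\Big(2^{-L}+\sum_{j=0}^{L-1}2^{-j}e^{-(k-1)2^{-j-1}}\Big)=O(1/k).$$
Summing over $k$ and over the groups proves the first statement.

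For the second statement, fix the time $t$ and define
$$F(v)=\min_a\{f(a)+\lambda d(a)-\delta\xi_a+h_t(a^<,v)\},$$
where $a$ ranges over all live copies in $\mathcal A_s$. Let $v$ be a node of the component and $b$ its live copy. By (9), the term for $b$ is at most $f(b)+\lambda d(b)+3\delta$. By (9) and (11), the term for any $a$ is at least $f(b)+\lambda d(a)-(H+L+4)\delta$. Hence a minimizing copy $a$ has $d(a)\le d(b)$, so it is a candidate of $b$. Also,
$$f(b)-(H+L+4)\delta\le F(v)\le f(b)+H\lambda+3\delta.\tag{12}$$

By (9) and (10), the term of a candidate differs from its score by at most $4\delta$. So the minimizer $a$ is a witness of $b$, and $v$ watches $a^<$. Every surviving arc $(v,u)$ then has $h_t(a^<,u)\le h_t(a^<,v)$, which gives $F(u)\le F(v)$. Thus $F$ is constant on the component, and (12) proves the statement. □

### 5.3 The Algorithm for AND Nodes

It remains to choose the labels to enforce. Put $\tau=1/10$, $\beta=\tau/(L+1)$ and $J=8L+1$. We fix $\delta$ by the equation $\omega=\beta/(2J)$. Then $\delta=\Theta(\ell^{-4})$ and $14\delta<1/10$.

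**Lemma 5.** *For any time $s$ and any set $Q$ of $m\ge1$ nodes, we can find in polynomial time one of the following.*

1. *A **core**: a set $Q_0\subseteq Q$ of size at least $m/4$ in which all $D_s$-distances are at most $2\tau$.*
2. *A **split**: sets $X,Y\subseteq Q$ of size at least $m/12$ each, with $D_s(x,y)>\beta$ for all $x\in X$ and $y\in Y$.*

*Proof.* If for some $c\in Q$ at least $m/4$ nodes $v\in Q$ satisfy $D_s(c,v),D_s(v,c)\le\tau$, these nodes form a core. Otherwise fewer than $m^2/4+\frac12\cdot\frac34m^2=5m^2/8$ ordered pairs $(c,v)$ satisfy $D_s(c,v)\le\tau$. Call $c$ *heavy* if more than $3m/4$ nodes $v\in Q$ satisfy this inequality. There are fewer than $5m/6$ heavy nodes.

Start with $X=\emptyset$ and $Y=Q$. While $|Y|\ge5m/6$, pick a node $c\in Y$ that is not heavy, and let $Y_k=\{v\in Y:D_s(c,v)\le k\beta\}$. Some $k\in\{0,\dots,L\}$ has $|Y_{k+1}|\le2|Y_k|$. Add $Y_k$ to $X$ and remove $Y_{k+1}$ from $Y$.

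In the end more than $m/6$ nodes have been removed, so $|X|\ge m/12$. Also $|Y|\ge5m/6-3m/4=m/12$. The distance bound follows from the triangle inequality. □

At each time $s$ with $V_s\neq\emptyset$ we build a tree. Its vertices carry nonempty subsets of $V_s$, and the root carries $V_s$. Every copy in $\mathcal A_s$ enters at the root when it is born and is sent down the tree. At a vertex carrying $Q$ we apply Lemma 5.

- **Core vertex.** Its only child carries $Q\setminus Q_0$, and all visiting copies go there. The *leader* at a given time is the first node of $Q_0$ whose copy from time $s$ is still live, if there is one. Here "first" refers to a uniformly random order of all nodes, chosen once. While a visiting copy is live, its node watches both indices of the current leader.
- **Split vertex.** Let $f$ be the labeling defined by $s$ and $X$, and draw a fresh uniform $\zeta\in(0,\beta/2)$. A visiting copy $b$ goes left if $f(b)<\zeta+\omega$ and right if $f(b)\ge\zeta$, so it may go both ways. Each child carries the nodes of $Q$ whose copies from time $s$ go to it. Every visiting copy enforces $f$ while it is live.

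Children with empty sets are omitted. At a split vertex the left child misses $Y$ and the right child misses $X$. So each child carries at most $11/12$ of its parent's set. The tree therefore has at most $J$ levels and polynomially many vertices. This completes the description of the algorithm.

**Theorem 3.** *The algorithm solves budgeted online symmetric multicut in polynomial time. It is always feasible, and its expected cost against an oblivious adversary is $O(B\log^{55}n)$.*

*Proof.* Let $\Gamma$ be a surviving component at time $t$. Let $b$ be an oldest live copy of a node of $\Gamma$, and let $s$ be its birth time. All live copies were born at ancestors of $t$, so those of $\Gamma$ belong to $\mathcal A_s$.

We descend the tree of time $s$, maintaining that all live copies of $\Gamma$ visit the current vertex and that its set contains the node of $b$. At a split vertex their labels differ by at most $\omega$, by Lemma 4. Hence they all go left or they all go right, and we follow them. At a core vertex we continue unless the core contains the node of $b$. Since the sets shrink, we eventually reach a core that contains it.

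This core has a leader $c$, because $b$ is live. By (10), both $D_t(c,b)$ and $D_t(b,c)$ are at most $2\tau+\delta$. All nodes of $\Gamma$ watch $c^<$ and $c^\le$, so $h_t(c^<,\cdot)$ and $h_t(c^\le,\cdot)$ are constant on $\Gamma$. By (9), $D_t(c,v)$ and $D_t(v,c)$ are at most $2\tau+7\delta$ for every $v\in\Gamma$. Thus $D_t(u,v)\le4\tau+14\delta<1/2$ for all $u,v\in\Gamma$. By (4), $\Gamma$ contains no given pair.

Next we count watched indices. Conditional on the choices above a split vertex, a visiting copy goes both ways with probability at most $2\omega/\beta=1/J$. So in expectation it visits at most $(1+1/J)^J\le e$ vertices on each level, and $O(\ell)$ in the whole tree. The shifts and the random order are independent of the trees. A split vertex therefore contributes $O(\ell/\delta)$ indices in expectation, by Lemma 4. A core vertex contributes $O(\ell)$, since the $k$-th last member of a core to die becomes its leader with probability at most $1/k$.

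Each node has at most $2R$ copies, and each copy enters at most $H+1$ trees. Hence $W=O(R\ell^3/\delta)=O(\ell^{27})$. By Lemma 3, the expected cost is $O(\ell^{27}\cdot\ell^{20}\cdot\ell^4\cdot\ell^4)B$. □

Proposition 2 and the reduction in Section 2.1 now give the main result.

**Theorem 4.** *Online symmetric multicut has a randomized polynomial-time algorithm that is $O(\log^{57}n)$-competitive against an oblivious adversary. The same holds for online weighted directed feedback vertex set, that is, for online deadlock resolution with AND nodes.*

### 5.4 The Algorithm for Few OR Nodes

The offline algorithm of [10] releases the OR nodes one at a time. Online, a later arc can invalidate an earlier release, so we keep a level for each OR node and let the levels rise.

**Theorem 5.** *Against an oblivious adversary, online AND-OR deadlock resolution has a randomized $O((n_o+1)^2\log^{58}n)$-competitive algorithm running in polynomial time. It also has a randomized $O((n_o+1)\log^{58}n)$-competitive algorithm running in time $n^{O(n_o+1)}$.*

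*Proof.* Both algorithms wait for the first deadlock and then start with a guess $B$ equal to the least weight. When a run fails, they double $B$ and restart on the entire history. We show that a run with $B\ge\mathrm{OPT}$ does not fail, so it suffices to bound the cost of one run in terms of $B$.

*The first algorithm.* Split the nodes as in Section 2.1. Make $v'$ an AND node and give $v''$ the type of $v$. Killing $v$ now means deleting $(v',v'')$. Let $A_t$ be the graph of arcs leaving AND nodes. We call an OR node *active* once it has issued its request.

An arc set $F$ of finite weight is feasible if and only if the following two conditions hold.

1. $A_t-F$ is acyclic.
2. The active nodes can be ordered as $q_1,q_2,\dots$ so that each $q_j$ has an out-neighbor $v_j$ that reaches none of $q_j,q_{j+1},\dots$ in $A_t-F$.

For necessity, take the order of completion. For sufficiency, complete $q_1,q_2,\dots$ in turn, and then everything else.

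We maintain the first condition by Theorem 4. For the second, give every arc leaving an active node a *level*, initially 1. The level of an active node is the least level of its arcs. Let $O_i$ be the set of active nodes of level at least $i$; this set only grows. After each step, repeat the following as long as possible. Find an arc $(q,v)$ of level $i\le n_o$ such that the minimum cut from $v$ to $O_i$ in $A_t$ exceeds $B$, and raise its level by one. The run fails if a node reaches level $n_o+1$.

Suppose $B\ge\mathrm{OPT}$, and take $q_j,v_j$ from an optimal solution. By induction on the raises, the level of $(q_j,v_j)$ never exceeds $j$. Indeed, while this holds we have $O_j\subseteq\{q_j,q_{j+1},\dots\}$, so the optimum separates $v_j$ from $O_j$. Thus the run does not fail.

An active node $q$ of level $i$ selects its first arc $(q,v)$ of level $i$, in a random order chosen once. While this selection lasts, we run a fresh instance of Theorem 4 to separate $v$ from $O_i$ in $A_t$. To express this as symmetric multicut, add a node $z$, infinite arcs from $O_i$ to $z$ and from $z$ to $v$, and the pair $\{v,z\}$. The optimum of this instance is at most $B$, and its input is independent of its own random choices. Ordering the active nodes by level gives the second condition.

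While $q$ has level $i$, its set of arcs of level $i$ only shrinks, independently of the random order. So it makes $O(\log n)$ selections at that level in expectation. The expected number of instances is $O(n_o^2\log n)$, and each has expected cost $O(B\log^{57}n)$.

*The second algorithm.* We return to the original graph. A *plan* assigns to each OR node a number in $\{1,\dots,n\}$. Taken modulo the out-degree, this number selects one arc of the node's request. Keeping only the selected arcs of OR nodes gives an instance of the AND model. A set of nodes is feasible exactly when it is feasible for some plan.

Discard a plan once the algorithm of [12] returns a solution for it whose cost exceeds $B$ times that algorithm's approximation ratio. The run fails if all plans are discarded, which cannot happen when $B\ge\mathrm{OPT}$. Order the $n^{n_o}$ plans randomly and follow the first remaining one, using Theorem 3 with budget $O(B\log^2n)$. In expectation $O(1+n_o\log n)$ plans are followed, each at expected cost $O(B\log^{57}n)$. □

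## 6 Discussion

Our algorithm is centralized, and its exponent is far too large for practice. The most immediate question is whether a simple algorithm can come close to the $\Omega(\log n)$ bound of Theorem 1. We also leave open whether the linear dependence on $n_o$ in Theorem 5 can be achieved in polynomial time, and whether $n$ can be replaced by the number of transactions that are running at the same time.

## References

1. N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, J. Naor. A general approach to online network optimization problems. *ACM Trans. Algorithms* 2, 2006.
2. B. Awerbuch, S. Micali. Dynamic deadlock resolution protocols. *FOCS*, 1986.
3. J. L. Bentley, J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms* 1, 1980.
4. S. Bhattacharya, N. Buchbinder, R. Levin, T. Saranurak. Chasing positive bodies. *FOCS*, 2023.
5. E. Burjons, F. Frei, M. Gehnen, H. Lotze, D. Mock, P. Rossmanith. Delaying decisions and reservation costs. arXiv:2307.07284, 2023.
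6. G. Even, J. Naor, B. Schieber, M. Sudan. Approximating minimum feedback sets and multicuts in directed graphs. *Algorithmica* 20, 1998.
7. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
8. E. Hazan, S. Kale, S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. *COLT*, 2012.
9. A. Itai, A. G. Konheim, M. Rodeh. A sparse table implementation of priority queues. *ICALP*, 1981.
10. K. Jain, M. T. Hajiaghayi, K. Talwar. The generalized deadlock resolution problem. *ICALP*, 2005.
11. I. Kerenidis, R. de Wolf. Exponential lower bound for 2-query locally decodable codes via a quantum argument. *J. Comput. Syst. Sci.* 69, 2004.
12. P. N. Klein, S. A. Plotkin, S. Rao, É. Tardos. Approximation algorithms for Steiner and directed multicuts. *J. Algorithms* 22, 1997.
13. T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM* 46, 1999.
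14. E. H. Lieb, M. B. Ruskai. Proof of the strong subadditivity of quantum-mechanical entropy. *J. Math. Phys.* 14, 1973.
15. N. Linial, M. Saks. Low diameter graph decompositions. *Combinatorica* 13, 1993.
16. E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.* 40, 1934.
17. P. D. Seymour. Packing directed circuits fractionally. *Combinatorica* 15, 1995.
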